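\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\bbb}{\mathbb}
\newcommand{\1}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1:}}
\newcommand{\eop}{\hfill\rule{.08in}{.08in}\medskip}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Exceeding an Integer Consensus Rate over\\ Sparse Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed graph with $n$ vertices needs $\kappa(n-1)$ arcs for its algebraic connectivity, the convergence rate of consensus, to reach an integer $\kappa$. This paper asks how many arcs are needed to exceed $\kappa$. For fixed $\kappa\ge1$ and large $n$, the answer is $(\kappa+1)(n-1)-\Theta(w)$, where $w=n/(\log n\log\log n)$. If the number of arcs is $(\kappa+1)(n-1)-s$, with $s$ between $1$ and a small constant multiple of $w$, the maximal algebraic connectivity is shown to be $\kappa+\Theta(\log(w/s)/\log n)$. The upper bounds hold for all simple directed graphs, and almost regular graphs are constructed that match them up to constant factors.
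\end{abstract}

\section{Introduction}

Consider $n$ agents that exchange real values along the arcs of a simple directed graph $\bbb G$ in order to agree on a common value. The standard continuous-time model of this process is $\dot x=-Lx$ \cite{reza}. Here $L=D-A$ is the Laplacian matrix of $\bbb G$: the diagonal matrix $D$ lists the in-degrees $d_1,\ldots,d_n$, and $A_{ij}$ is $1$ if there is an arc from $j$ to $i$ and $0$ otherwise. The all-ones vector $\1$ lies in the kernel of $L$, and the eigenvalues can be labeled so that $\lambda_1=0\le\re\lambda_2\le\cdots\le\re\lambda_n$. The algebraic connectivity $a(\bbb G)=\re\lambda_2$ is the worst-case exponential rate at which disagreement decays.

Let $\alpha(n,m)$ be the largest algebraic connectivity of a simple directed graph with $n$ vertices and $m$ arcs. Lu, Gamarra, and Liu \cite[Lemma 2 and Theorem 4]{LGL} proved that
\begin{equation}\label{eq:known}
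\Big\lfloor \frac m{n-1}\Big\rfloor\le\alpha(n,m)\le\frac m{n-1}.
\end{equation}
Their lower bound is attained by explicit graphs $\bbb G(n,m)$, whose algebraic connectivity climbs a staircase as $m$ grows. Their exhaustive searches show that this staircase is sometimes optimal and sometimes not. For $n=6$ and $m=5,\ldots,10$, the maxima are $1,1,1,1.123,1.5,2$. This suggests a question: where along a step does it become possible to do better than $\bbb G(n,m)$, and by how much?

To locate $m$ on its step, we assume throughout that $n-1\le m<n(n-1)$ and write
$$\kappa=\Big\lfloor\frac m{n-1}\Big\rfloor,\qquad s=(\kappa+1)(n-1)-m,\qquad \Delta=\alpha(n,m)-\kappa .$$
Thus $s\in\{1,\ldots,n-1\}$ is the number of arcs still missing from the next step, and $\Delta\in[0,1)$ is the optimality gap of $\bbb G(n,m)$. Logarithms are natural unless a base is shown, and
$$w=\frac{n}{\log n\,\log\log n}.$$

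The closest earlier work is \cite{LGL}, which determines $\alpha(n,m)$ when $n-1$ divides $m$ and when $m\ge(n-1)^2$. The same maximization problem and the upper bound in \eqref{eq:known} appear in \cite{NSM}. Nishikawa and Motter \cite{NM} used the integrality of the characteristic polynomial to show that $\lambda_2,\ldots,\lambda_n$ can all coincide only at an integer, and further graphs with the spectrum of $\bbb G(n,m)$ are given in \cite{LUL}. The undirected problem is studied in \cite{ogiwara}, and its case of $2n-4$ edges was recently solved in \cite{CJKR,CWZ}. On the constructive side, Kim, Ormes, and Roush \cite{KOR} characterized the nonzero spectra of primitive integer matrices. Their theorem does not bound the size of the matrix, which is the quantity at issue here.

This paper answers the question up to constant factors for fixed $\kappa$ and large $n$. We show that, for an absolute constant $c>0$,
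$$\Delta=0\quad\text{if } s\ge9\kappa w,\qquad\qquad \Delta=\Theta\Big(\frac{\log(w/s)}{\log n}\Big)\quad\text{if } 1\le s\le cw,$$
where the implied constants depend only on $\kappa$. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} constructs the graphs that match them.

\section{Bounds on Optimal Directed Graphs}\label{sec:upper}

The first result bounds the gap along an entire step. Write $\log^+x=\max\{\log x,0\}$.

\begin{theorem}\label{th:upper}
Fix $\kappa\ge1$. For all sufficiently large $n$ and all $s\in\{1,\ldots,n-1\}$,
$$\Delta\le 8\kappa\,\frac{\log^+(9\kappa w/s)}{\log n}.$$
In particular, $\alpha(n,m)=\kappa$ whenever $s\ge9\kappa w$.
\end{theorem}

The idea is to estimate the product of the numbers $|\lambda_i-\kappa|$, $i\ge2$, in two ways. If $a(\bbb G)>\kappa$, this product is a positive integer. On the other hand, vertices of in-degree at most $\kappa$ push it toward zero. Playing an integer norm against traces through an auxiliary function is a classical method for algebraic integers \cite{smyth}, and a related use of integer determinants occurs in \cite{luck}. Three lemmas are needed.

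\begin{lemma}\label{lm:heat}
For any simple directed graph and any $\tau\ge0$, $\tr e^{-\tau L}\ge\sum_{v=1}^n e^{-\tau d_v}$.
\end{lemma}

\pf{Lemma \ref{lm:heat}}
The matrix $nI-L$ is nonnegative, so the $v$th diagonal entry of its $j$th power is at least $(n-d_v)^j$. Sum the exponential series and multiply by $e^{-\tau n}$.
\eop

For $T>0$ and $0\le\epsilon\le\frac12$, set
$$\eta=\frac{2(2+\epsilon T)e^{-\epsilon T}}{T}.$$

\begin{lemma}\label{lm:test}
There is a continuous function $\omega\ge0$ on $(0,T]$ with $\frac1\tau-\frac2T\le\omega(\tau)\le\frac1\tau$ such that the entire function
$$f(z)=\int_0^T\big(e^{-\tau}-e^{-\tau z}\big)\,\omega(\tau)\,d\tau$$
satisfies $\log|z|\le\re f(z)+\eta$ whenever $\re z>\epsilon$.
\end{lemma}

\pf{Lemma \ref{lm:test}}
Let $g(\tau)=e^{-\epsilon\tau}/\tau$ for $\tau\ge T$, and extend $g$ to $[0,T]$ by its tangent line at $T$. Then $g$ is positive, decreasing, convex, and continuously differentiable, and $g(0)=\eta/2$. Put $\omega(\tau)=1/\tau-e^{\epsilon\tau}g(\tau)$. This function vanishes for $\tau\ge T$, and it is nonnegative because $e^{-\epsilon\tau}/\tau$ lies above its tangent lines. For $\tau=T-y\in(0,T]$,
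$$0<e^{\epsilon\tau}g(\tau)=\frac{e^{-\epsilon y}}T\Big(1+\epsilon y+\frac yT\Big)\le\frac2T,$$
which gives the bounds on $\omega$.

Let $\re z>\epsilon$. Frullani's formula $\log z=\int_0^\infty(e^{-\tau}-e^{-\tau z})\,d\tau/\tau$ yields
$$\log z=f(z)+\int_0^\infty e^{-(1-\epsilon)\tau}g(\tau)\,d\tau-\int_0^\infty e^{-(z-\epsilon)\tau}g(\tau)\,d\tau .$$
The first integral is at most $2g(0)=\eta$. The second has nonnegative real part by P\'olya's argument \cite{polya}. Indeed, write $z-\epsilon=x+iy$ with $x>0$. The function $G(\tau)=e^{-x\tau}g(\tau)$ is positive and convex, and both $G$ and $G'$ decay exponentially. The claim is clear for $y=0$. Otherwise, two integrations by parts give
$$\int_0^\infty G(\tau)\cos(y\tau)\,d\tau=\frac1{y^2}\int_0^\infty G''(\tau)\big(1-\cos(y\tau)\big)\,d\tau\ge0 .$$
Taking real parts completes the proof.
\eop

\begin{lemma}\label{lm:master}
Let $\bbb G$ be a simple directed graph with $n$ vertices, $m$ arcs, and $a(\bbb G)>\kappa+\epsilon$, where $0\le\epsilon\le\frac12$. Put $z_i=\lambda_i-\kappa$, and let $N$ be the number of indices $i\ge2$ with $z_i\ne1$. Then, for every $T>0$,
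$$0\le\sum_{i=2}^n\log|z_i|\le N\eta+2e^{\kappa T}-s\max\{\log T-2,\,0\}.$$
\end{lemma}

\pf{Lemma \ref{lm:master}}
The polynomial $\det(\lambda I-L)/\lambda$ has integer coefficients, and its value at $\kappa$ is $\pm z_2\cdots z_n\neq0$. This proves the first inequality.

Take $f$ from Lemma~\ref{lm:test} and let $\beta=-f(0)\ge0$. Since $(1-e^{-\tau})/\tau\ge1/(1+\tau)$, we have $\beta\ge\log T-2$. On the real line $f$ is concave, and $f(1)=0$. Hence $f(j)\le\beta(j-1)$ for every integer $j$. Lemma~\ref{lm:heat} and $\omega\ge0$ now give
$$\sum_{i=1}^nf(z_i)\le\sum_{v=1}^nf(d_v-\kappa)\le\beta\big(m-(\kappa+1)n\big)\le-\beta s .$$
The term with $z_1=-\kappa$ satisfies
$$-f(-\kappa)\le\int_0^Te^{\kappa\tau}\,\frac{1-e^{-(\kappa+1)\tau}}{\tau}\,d\tau\le\frac{\kappa+1}{\kappa}\,e^{\kappa T}\le2e^{\kappa T}.$$
Therefore $\sum_{i\ge2}\re f(z_i)\le2e^{\kappa T}-\beta s$. Apply Lemma~\ref{lm:test} to the $N$ terms with $z_i\ne1$. For the remaining terms, $\log|z_i|=f(z_i)=0$.
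\eop

\pf{Theorem \ref{th:upper}}
If $s<\sqrt n$, the stated bound exceeds $1$ for large $n$. We may therefore assume that $s\ge\sqrt n$ and $\Delta>0$. Apply Lemma~\ref{lm:master} to an optimal graph with $\epsilon=\Delta/2$ and $T=(\log n)/(2\kappa)$. Then $e^{\kappa T}=\sqrt n\le s$, and the inequality $2+x\le2e^{x/2}$ gives
$$s(\log T-4)\le n\eta\le\frac{4n}{T}\,e^{-\epsilon T/2}.$$
For large $n$, $\log T-4\ge\frac89\log\log n$, and so $e^{\epsilon T/2}\le9\kappa w/s$. Since $\epsilon T/2=\Delta\log n/(8\kappa)$, the theorem follows.
\eop

Theorem~\ref{th:upper} gives no information at the very end of a step. There, \eqref{eq:known} leaves open the possibility that one missing arc lowers the optimal rate by only $1/(n-1)$. The next result shows that, for fixed $\kappa$, the loss stays bounded away from zero however large the network is.

\begin{theorem}\label{th:half}
For all $n$ and $m$ with $n-1\le m<n(n-1)$,
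$$\Delta\le\min\Big\{1-32^{-(2\kappa+1)},\ \tfrac12+8s^{-1/(2\kappa+1)}\Big\}.$$
\end{theorem}

\pf{Theorem \ref{th:half}}
We may assume that $\Delta=\frac12+\gamma$ with $0<\gamma<\frac12$. Take an optimal graph and use the notation of Lemma~\ref{lm:master}. Since $\tr L=m$,
\begin{equation}\label{eq:sN}
1\le s=\sum_{i=2}^n(1-\re z_i)\le N(1-\Delta).
\end{equation}
For $i\ge2$ we have $|z_i|^2\ge|z_i-1|^2+2\gamma$. The $N$ nonzero numbers $z_i-1$, $i\ge2$, are the roots of a monic integer polynomial, so their product has modulus at least $1$. Jensen's inequality for the increasing convex function $x\mapsto\log(e^x+2\gamma)$ then gives
$$\sum_{i=2}^n\log|z_i|\ge\frac N2\log(1+2\gamma)\ge\frac{N\gamma}2 .$$
Apply Lemma~\ref{lm:master} with $\epsilon=\frac12$ and $T=2\log(8/\gamma)>4$, for which $\eta\le\gamma/4$. It follows that $N\le(8/\gamma)^{2\kappa+1}$. As $s\le N$, this proves the second bound. The first bound is trivial if $\gamma<\frac14$, and otherwise follows from \eqref{eq:sN} and $N\le32^{2\kappa+1}$.
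\eop

\section{Faster Almost Regular Directed Graphs}\label{sec:lower}

Following \cite{LGL}, a directed graph is almost regular if any two of its in-degrees differ by at most $1$. This section constructs almost regular graphs that match Theorem~\ref{th:upper}.

A vertex of in-degree $\kappa$ that lies on no cycle contributes the eigenvalue $\kappa$. We move such eigenvalues to the right by giving each of $s+1$ vertices its own feedback loop. Arcs cannot carry negative weights. However, the sum of the other $s$ states equals the negative of a vertex's own state plus a term common to all of them, and common terms do not affect disagreement. Forming these sums takes paths with about $\log s$ arcs, so the feedback has to work with a long delay.

We describe the feedback by polynomials in a variable $t$ that records path length, as in the polynomial presentations of nonnegative matrices in \cite{KOR,BL}. The following concepts will be used.

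A \emph{circuit} is a directed graph built as follows. Start with $s+1$ \emph{terminals} $0,\ldots,s$, which have no incoming arcs, and two more vertices $o$ and $o'$. The in-neighbors of $o$ are $o$ itself and $o'$, and those of $o'$ are $o$ and terminal $0$. Call $o$ a \emph{port}. Then add gates one at a time. Given ports $v$ and $v'$, possibly equal, and a terminal $i$, a \emph{gate} adds two vertices. The first has in-neighbors $v'$ and $i$. The second has $v$ and the first as its in-neighbors, and it is a new port, denoted by $[v,v']_i$.

Each vertex has a \emph{signal} $\xi$, which is a linear form over $\bbb Q(t)$ in indeterminates $X_0,\ldots,X_s$. Terminal $i$ has signal $X_i$. The signal of any other vertex is $t$ times the sum of the signals of its two in-neighbors. These rules have a unique solution, in which
\begin{equation}\label{eq:gate}
\xi(o)=\frac{t^2X_0}{1-t-t^2},\qquad \xi([v,v']_i)=t\,\xi(v)+t^2\xi(v')+t^2X_i .
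\end{equation}
A \emph{bundle} is a list $(v_0,\ldots,v_s)$ of ports. It \emph{carries} the polynomial $g$ if $\xi(v_i)-gX_i$ does not depend on $i$.

Let $\|P\|$ denote the sum of the absolute values of the coefficients of a polynomial $P$. In the next two lemmas, $k_0$, $C_0$, and $C_1\ge1$ are sufficiently large absolute constants, and all constants implied in their proofs are absolute.

\begin{lemma}\label{lm:poly}
For all integers $k\ge k_0$ and $u\ge4$, there is a polynomial $P=\sum_jp_jt^j\in\bbb Z[t]$ such that
\begin{enumerate}
\item[(i)] $P\equiv1-t\pmod{t^{ku}}$;
\item[(ii)] every zero $t$ of $P$ satisfies $\re(1/t)<k/(k+1)$;
\item[(iii)] $\deg P\le e^{C_0u}k\log k$ and $\log\|P\|\le e^{C_0u}\log k$;
\item[(iv)] $|p_j|\le2^{j/6}$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:circuit}
Let $k$, $u$, and $P$ be as in Lemma~\ref{lm:poly}. If $s\ge1$ and $k(u-1)\ge4\lceil\log_2(s+1)\rceil$, then some circuit with at most $s\,e^{C_1u}k\log k$ vertices has a bundle that carries $(1-t-P)/t$.
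\end{lemma}

These lemmas make the following construction possible.

\medskip
{\em Algorithm 1:} The inputs are integers $\kappa,s\ge1$, $k\ge k_0$, $u\ge4$, and $n$ with
\begin{equation}\label{eq:input}
k(u-1)\ge4\lceil\log_2(s+1)\rceil,\qquad n\ge\kappa+s\,e^{C_1u}k\log k .
\end{equation}
\begin{enumerate}
\item Build the circuit and the bundle $(v_0,\ldots,v_s)$ of Lemma~\ref{lm:circuit}.
\item Add an arc from $v_i$ to terminal $i$ for each $i$, and delete the self-arc at $o$.
\item Add new vertices, each with in-neighbors $o$ and $o'$, until there are $n$ vertices.
\item Choose $\kappa-1$ of these new vertices, and add arcs from each of them to all other vertices.\hfill$\Box$
\end{enumerate}

We prove the two lemmas before analyzing the output. In the first proof, a real polynomial is rounded to an integer one by expanding it in powers of a fixed polynomial. This device comes from the work of Fekete and Szeg\H o \cite{FS} and the theory of approximation with integer coefficients \cite{ferguson}.

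\medskip
\pf{Lemma \ref{lm:poly}}
Put $K=ku$, $\rho=1+1/k$, and $q=t^k(1-t)$, and note that $2\le\rho^k\le e$. Consider the closed discs
$$\mathcal D=\{t:\re t\ge|t|^2/\rho\},\qquad \mathcal E=\{t:|t|\le9/10\}.$$
Both lie in $|t|\le\rho$, and (ii) says that $P$ has no zero in $\mathcal D$. On $\mathcal D$ we have $|1-t|^2\le1-\theta|t|^2$ with $\theta=(k-1)/(k+1)$. Hence $|q|^2\le\theta^{-k}\max_{0\le y\le1}y^k(1-y)\le9/k$ there. On $\mathcal E$ we have $|q|\le2(9/10)^k$. For large $k$, therefore,
\begin{equation}\label{eq:q}
|q|\le3/\sqrt k\le k^{-1/4}\le\tfrac12\quad\text{on }\mathcal D\cup\mathcal E .
\end{equation}
Call a real polynomial \emph{small} if its degree is at most $k$ and its coefficients lie in $[-\frac12,\frac12]$. A small polynomial has modulus at most $2k$ on $|t|\le\rho$.

\smallskip
{\bf Step 1: A real polynomial.}
Let
$$\phi=\sum_{j=1}^{K-1}\frac{t^K-t^j}{j},\qquad M=2e^{2u}(1+\log K).$$
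Then $e^\phi\equiv1-t\pmod{t^K}$ and $\phi(1)=0$. Moreover, $|\phi|\le M$ on $|t|\le\rho^2$ and $|\phi|=O(1)$ on $\mathcal E$. Note also that $e^M>4k$ and $M\le e^{O(u)}\log k$.

Write $e^\phi=\sum_j\gamma_jt^j$. Cauchy's estimate gives $|\gamma_j|\le e^M\rho^{-2j}$. With $\nu=k\lceil6M\rceil\ge K$, define
$$R_1=\sum_{j\ge0}\gamma_j\,t^{\min\{j,\nu\}}.$$
This real polynomial satisfies $R_1\equiv1-t\pmod{t^K}$, $R_1(1)=1$, and $\|R_1\|\le(k+1)e^M$. On $|t|\le\rho$,
$$|R_1-e^\phi|\le2e^M\sum_{j>\nu}\rho^{-j}=2ke^M\rho^{-\nu}\le2ke^{-3M}\le\tfrac12e^{-M}.$$
Thus $|R_1|\ge\frac12e^{-M}$ on $\mathcal D$ and $|R_1|=O(1)$ on $\mathcal E$.

\smallskip
{\bf Step 2: Multiplicative rounding.}
Let $U=1-t+t^K$ and $J=\lceil2e^u\rceil$. For $j\ge1$, let $Q_j=t^{\max\{K,kj\}}(1-t)^j$, so that $Q_j=q^j$ when $j\ge u$. We construct real polynomials $R_j$ with
\begin{equation}\label{eq:induct}
R_j\equiv U\pmod{Q_1},\qquad R_j\in\bbb Z[t]+Q_j\bbb R[t].
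\end{equation}
Step 1 gives \eqref{eq:induct} for $j=1$. Suppose that it holds for $j$, and write $R_j=Z+Q_jY$ with $Z\in\bbb Z[t]$.

The quotient $\pi=Q_{j+1}/Q_j$ equals $1-t$ if $j<u$ and $q$ otherwise. It divides $Q_1$, and it is coprime to $U$ because $U(0)=U(1)=1$. Choose $V\in\bbb R[t]$ with $\deg V<\deg\pi$ and $UV\equiv-Y\pmod\pi$. Write $V=V_0+S_j$, where $V_0\in\bbb Z[t]$ and $S_j$ is small with $\deg S_j<\deg\pi$. Set
$$R_{j+1}=R_j\,(1+Q_jS_j/J)^J .$$
Since $Q_{j+1}$ divides both $Q_j^2$ and $Q_1Q_j$,
$$R_{j+1}\equiv Z+Q_j(Y+US_j)\equiv Z-Q_jUV_0\pmod{Q_{j+1}}.$$
This proves \eqref{eq:induct} for $j+1$.

For $j<u$, the polynomial $S_j$ is constant, so $|Q_jS_j|$ is at most $e^u|q|^j$ on $\mathcal D$ and at most $|q|^j$ on $\mathcal E$. For $j\ge u\ge4$, it is at most $2k|q|^j$ on both discs. By \eqref{eq:q}, for large $k$ the sum $\sum_j|Q_jS_j|$ is at most $e^u$ on $\mathcal D$ and at most $1$ on $\mathcal E$. Since $e^{-2|x|}\le|1+x/J|^J\le e^{|x|}$ for $|x|\le J/2$, we obtain, uniformly in $j$,
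\begin{equation}\label{eq:R}
|R_j|\ge\tfrac12e^{-M-2e^u}\ge e^{-2M}\ \text{ on }\mathcal D,\qquad |R_j|=O(1)\ \text{ on }\mathcal E .
\end{equation}

{\bf Step 3: Additive rounding.}
Let $r=\lceil12M/\log k\rceil$, so that $u\le r\le e^{O(u)}$. Expand $R_r=\sum_jH_jq^j$ with $\deg H_j\le k$. Because $q$ has leading coefficient $-1$, \eqref{eq:induct} shows that $H_j\in\bbb Z[t]$ for $j<r$. Round each coefficient of the other $H_j$ to a nearest integer, and let $P\in\bbb Z[t]$ be the resulting sum.

The difference $P-R_r$ is divisible by $q^r$, and hence by $t^K$, which gives (i). By \eqref{eq:q},
$$|P-R_r|\le4k\cdot k^{-r/4}\le4ke^{-3M}<e^{-2M}\quad\text{on }\mathcal D\cup\mathcal E .$$
Together with \eqref{eq:R}, this proves (ii) and shows that $|P|=O(1)$ on $\mathcal E$. Cauchy's estimate then gives $|p_j|=O((10/9)^j)$. As $(10/9)^6<2$, (iv) holds for $j\ge K$ when $k_0$ is large. For $j<K$ it follows from (i).

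Finally, $\deg P\le\deg R_r\le\nu+r^2J(k+1)\le e^{O(u)}k\log k$. Submultiplicativity of $\|\cdot\|$ gives
$$\|R_r\|\le(k+1)e^M(2^rk)^{rJ},\qquad\|P-R_r\|\le k\,2^{1+(\deg R_r)/k}.$$
Both bounds have logarithm at most $e^{O(u)}\log k$, which proves (iii).
\eop

\pf{Lemma \ref{lm:circuit}}
By \eqref{eq:gate}, the bundle $(o,\ldots,o)$ carries $0$, and the bundle formed by the ports $y_i=[o,o]_i$ carries $t^2$. If $(v_i)$ and $(v_i')$ carry $g$ and $g'$, then $([v_i,v_i']_0)$ carries $tg+t^2g'$. Call this an \emph{operation}. It adds $2(s+1)$ vertices. One operation produces $tg$ from $g$, and two produce $t^2(g+g')$ from $g$ and $g'$.

\smallskip
{\bf Step 1: A negative sign.}
Let $h=\lceil\log_2(s+1)\rceil$. For ports $v$ and $v'$, call $[[v,o]_0,v']_0$ their \emph{adder}. Its signal is $t^2(\xi(v)+\xi(v'))$ plus a form that does not depend on $v$ or $v'$. Build a complete binary tree of adders of depth $h$ whose leaves are $y_0,\ldots,y_s$, using $o$ for any remaining leaves. Let $\zeta$ be the signal at its root.

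For each $i$, build the same tree with the leaf $y_i$ replaced by $o$. Only the $h$ adders above that leaf need to be new, since all other subtrees can be shared. The new root has signal $\zeta+t^{2h}(\xi(o)-\xi(y_i))$. These $s+1$ roots therefore form a bundle that carries $-t^{2h+2}$, at a cost of $O(sh)$ vertices. From $(y_i)$, another $2h$ operations produce $t^{2h+2}$.

\smallskip
{\bf Step 2: Integer combinations.}
Let $b=\lceil\log_2k\rceil$. We first tabulate small multiples, as in Brauer's method for addition chains \cite{brauer}. Any integer of absolute value at most $2^{j+1}$ is a sum of two integers of absolute value at most $2^j$. Hence $O(2^b)=O(k)$ operations produce $\sigma t^{2h+2b+2}$ for all integers $\sigma$ with $|\sigma|\le2^b$.

Let $F$ be an integer polynomial whose coefficients have absolute value at most $2^b$. Horner's rule, in the form $g\mapsto tg+t^2\cdot\sigma t^{2h+2b+2}$, produces $t^{2h+2b+4}F$ in $\deg F+1$ operations. Also, $2b$ operations turn $g$ into $2^bt^{2b}g$. Given such polynomials $F_0,\ldots,F_\ell$ of degree at most $\deg P$, a second use of Horner's rule therefore produces
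\begin{equation}\label{eq:horner}
t^{2h+2b+6}\sum_{i=0}^{\ell}\big(2^bt^{2b+1}\big)^iF_i
\end{equation}
in $O((\ell+1)(\deg P+b))$ operations.

\smallskip
{\bf Step 3: The required polynomial.}
By (i), $1-t-P=-\sum_{j\ge ku}p_jt^j$. For $j\ge ku$, write $-p_j=\sum_{i=0}^\ell\sigma_{ij}2^{bi}$ in base $2^b$, giving all digits the sign of $-p_j$. By (iii), we can take $\ell\le e^{C_0u}$.

If $\sigma_{ij}\ne0$, then (iv) gives $bi\le j/6$, so $(2b+1)i\le j/2$. For large $k$ we also have $2h+2b+7\le2h+k/2\le ku/2\le j/2$. Consequently,
$$F_i=\sum_{j\ge ku}\sigma_{ij}\,t^{\,j-(2h+2b+7)-(2b+1)i}$$
is a polynomial. With this choice, \eqref{eq:horner} equals $(1-t-P)/t$. Since $h\le ku$, (iii) bounds the total number of vertices by
$$O\big(s\,(h+k+e^{C_0u}(\deg P+b))\big)\le s\,e^{O(u)}k\log k,$$
as required.
\eop

We can now determine the whole spectrum of the constructed graph.

\begin{proposition}\label{prop:spec}
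Algorithm 1 returns an almost regular simple directed graph $\bbb G$ with $n$ vertices and $(\kappa+1)(n-1)-s$ arcs. Its Laplacian spectrum consists of $0$, the numbers $\kappa+1-1/t$ as $t$ runs over the zeros of $P^s$ with multiplicity, and copies of $\kappa+1$. In particular, $a(\bbb G)>\kappa+1/(k+1)$.
\end{proposition}

\pf{Proposition \ref{prop:spec}}
Consider the simple graph obtained after step 3, and let $L$ be its Laplacian matrix. The terminals and $o$ have in-degree $1$, and all other vertices have in-degree $2$. There are thus $2(n-1)-s$ arcs, and $B=2I-L$ is the adjacency matrix of this graph with self-arcs added at the terminals and at $o$. We claim that
\begin{equation}\label{eq:det}
\det(I-tB)=(1-2t)\,P(t)^s .
\end{equation}

The vertices added in step 3 give zero columns of $B$ and can be ignored in this determinant. Let $B_0$ be the principal submatrix on the nonterminal vertices of the circuit. Every cycle on these vertices lies within $\{o,o'\}$, so $\det(I-tB_0)=1-t-t^2$.

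Eliminating the nonterminal vertices amounts to solving the signal equations. The Schur complement of $I-tB_0$ in $I-tB$ is therefore the linear map whose $i$th coordinate is
$$(1-t)X_i-t\,\xi(v_i)=PX_i-t\psi,$$
where the linear form $\psi$ does not depend on $i$. If all $X_i$ equal $1$, then \eqref{eq:gate} and induction show that every port has signal $t^2/(1-t-t^2)$. Hence the map has the eigenvector $\1$, with eigenvalue
$$1-t-\frac{t^3}{1-t-t^2}=\frac{1-2t}{1-t-t^2}.$$
On the $s$-dimensional quotient by the span of $\1$, the map acts as multiplication by $P$. Multiplying these determinants proves \eqref{eq:det}. The spectrum of $L$ thus consists of $0$, the numbers $2-1/t$ for the zeros $t$ of $P^s$, and copies of $2$.

The vertices chosen in step 4 had no outgoing arcs, so that step adds $(\kappa-1)(n-1)$ arcs and keeps the graph simple. Afterwards the chosen vertices have in-degree $\kappa$, and all others have in-degree $\kappa$ or $\kappa+1$. Each chosen vertex $v$ adds $I-\1e_v^{\top}$ to the Laplacian matrix, where $e_v$ is the $v$th unit vector. This matrix annihilates $\1$ and acts as the identity modulo $\1$. Hence all eigenvalues other than $\lambda_1=0$ increase by $\kappa-1$. The bound on $a(\bbb G)$ follows from Lemma~\ref{lm:poly}(ii).
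\eop

A suitable choice of $k$ and $u$ gives the counterpart of Theorem~\ref{th:upper}. Here $\kappa$ need not be fixed.

\begin{theorem}\label{th:lower}
There are absolute constants $c\in(0,1/e)$ and $n_0$ such that, if $n\ge n_0$, $1\le\kappa\le n/2$, and $1\le s\le cw$, then some almost regular simple directed graph $\bbb G$ with $n$ vertices and $(\kappa+1)(n-1)-s$ arcs satisfies
$$a(\bbb G)\ge\kappa+c\,\frac{\log(w/s)}{\log n}.$$
\end{theorem}

\pf{Theorem \ref{th:lower}}
Let $C_2=\max\{k_0,16\}$ and
$$u=\Big\lfloor\frac{\log(w/s)}{2C_1}\Big\rfloor,\qquad k=\Big\lceil\frac{C_2\log n}{u}\Big\rceil .$$
For small $c$ and large $n$, we have $4\le u\le\log n$ and $k_0\le k\le C_2\log n$. The first condition in \eqref{eq:input} holds because $k(u-1)\ge12\log n\ge4\lceil\log_2n\rceil$. For large $n$ we also have $k\log k\le2C_2n/w$, so
$$s\,e^{C_1u}k\log k\le2C_2n\sqrt{s/w}\le n/2$$
when $c$ is small. This gives the second condition. By Proposition~\ref{prop:spec}, the output of Algorithm 1 satisfies
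$$a(\bbb G)-\kappa>\frac1{k+1}\ge\frac{u}{3C_2\log n}\ge\frac{\log(w/s)}{12C_1C_2\log n},$$
which proves the theorem for small $c$.
\eop

Theorems~\ref{th:upper} and~\ref{th:lower} together give the result announced in the introduction.

\begin{corollary}\label{cor:main}
Fix $\kappa\ge1$ and let $n$ be sufficiently large. The least number of arcs in an $n$-vertex simple directed graph with algebraic connectivity greater than $\kappa$ is
$$(\kappa+1)(n-1)-\Theta\Big(\frac n{\log n\,\log\log n}\Big).$$
Moreover, $\Delta=\Theta(\log(w/s)/\log n)$ for $1\le s\le cw$. The implied constants depend only on $\kappa$.
\end{corollary}

\pf{Corollary \ref{cor:main}}
By \eqref{eq:known} and Theorem~\ref{th:upper}, no graph with at most $(\kappa+1)(n-1)-9\kappa w$ arcs has algebraic connectivity greater than $\kappa$. Theorem~\ref{th:lower} provides such a graph with $s=\lfloor cw\rfloor$. The second statement follows from the same two theorems, because $w/s\ge e$ implies $\log(9\kappa w/s)\le(1+\log(9\kappa))\log(w/s)$.
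\eop

\section{Conclusion}

For a fixed integer $\kappa\ge1$ and large $n$, we have located the number of arcs at which a consensus rate above $\kappa$ becomes possible. The graphs $\bbb G(n,m)$ of \cite{LGL} are exactly optimal until the last $\Theta(n/(\log n\log\log n))$ arcs of the step. Past that point their gap grows logarithmically as the number $s$ of missing arcs shrinks. By Theorems~\ref{th:upper} and~\ref{th:lower}, the gap tends to zero if and only if $s=n^{1-o(1)}$. By Theorem~\ref{th:half}, the last arc of the step raises the optimal rate by an amount bounded away from zero.

The constants have not been optimized, and the construction is meant for large networks. Our bounds do not decide whether $\Delta$ is positive when $cw<s<9\kappa w$. It remains open whether the width of the window is asymptotic to a constant multiple of $w$, and how that constant would depend on $\kappa$.

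\end{document}
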